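# A short proof of the risk bound for empirical Bayes shrinkage of functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The FEmBa method of Derenski, Fan, James and Xu denoises $n$ curves by inserting an estimated score function into Tweedie's formula. Their main theorem assumes an independent component analysis (ICA) model for $K$ basis coefficients, with scores of smoothness $m$, and gives the rate $(K^{3+1/m}\log^2K/n)^{2m/(2m+3)}$. Its proof first shows that a small risk identifies the unmixing matrix. We give a short proof that needs no such step. The variance of the loss is bounded directly in terms of the risk, by a one-dimensional interpolation inequality applied along the true independent coordinates. One chaining argument then gives the out-of-sample and in-sample bounds together. The underlying estimate is stronger than the original one: it allows any number of Gaussian components and covers $m=2$.

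**Keywords—** Tweedie's Formula, Score Matching, Independent Component Analysis

## 1 Introduction

When many curves are observed with noise, those that look most extreme tend to owe part of their appearance to the noise. Empirical Bayes shrinkage corrects this selection bias. For Gaussian noise, Tweedie's formula (Robbins, 1956; Efron, 2011) expresses the best correction through the score function of the observations. The score can be estimated by minimizing a criterion obtained from integration by parts (Cox, 1985; Hyvärinen, 2005), an approach known as score matching.

Derenski, Fan, James and Xu (2022), henceforth DFJX, carry out this program for functional data. Their "Functional Empirical Bayes" (FEmBa) method assumes that the basis coefficients of a curve follow an ICA model. It fits an unmixing matrix and $K$ univariate scores jointly. Their main result, Theorem 2 of that paper, bounds the risk of the fit, and we know of no proof other than theirs.

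The difficulty is that the criterion contains derivatives of the fitted score, while the risk does not. To bound the variance of the criterion by the risk, DFJX first match each fitted component with a true one. This requires a local strong convexity theorem on the rotation group, a compactness argument, and a preliminary slower rate that places the estimator in the region of convexity. They then apply a weighted interpolation inequality to each matched pair, and finish with a bracketing inequality and peeling.

We show that the matching can be skipped. Along a line parallel to a true coordinate axis, the fitted score has a square integrable $m$-th derivative, whatever the fitted rotation. The true density is nearly constant on short pieces of that line. The ordinary interpolation inequality on an interval therefore bounds the variance over the whole parameter space. Strong convexity, compactness and the preliminary rate disappear, and no peeling is needed. The only outside results we use are the inequalities of Bernstein and Hoeffding and the entropy bound of Birman and Solomjak (1967).

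Interpolation is an established tool in score matching. Besides DFJX, who adapt it from Agmon (1965), the closest work is Yakovlev et al. (2025). They prove a Gagliardo–Nirenberg inequality weighted by a Gaussian convolution, and apply it to the whole error field of a neural network estimator. Bonis et al. (2026) use the unweighted inequality for a penalized estimator on a torus, with a density bounded below. Ghosh et al. (2025) obtain fast empirical Bayes rates for score matching over Gaussian mixtures. Our contribution is the observation that, in the ICA problem, an elementary interpolation along lines replaces the entire identifiability analysis. The truncation, covering and cutoff steps follow ideas in DFJX and are proved again here.

Section 2 recalls the estimator. Section 3 states the results and sketches the argument. Complete proofs are in the supplementary material that follows the references.

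## 2 FEmBa Model

### 2.1 Tweedie's Formula and the ICA Assumption

Each of the independent and identically distributed curves $X_1,\dots,X_n$ is the sum of a random mean curve and independent Gaussian noise. Projection onto a basis $\mathbf s(t)\in\mathbb R^K$ gives coefficient vectors $\theta_1,\dots,\theta_n$, whose noise has a known nonsingular covariance $\Sigma_\gamma$. Let $X$ be a new curve. Write $\theta$ for its coefficient vector, $\Sigma_\theta$ for the covariance of $\theta$, and $v_0$ for the gradient of the log density of $\theta$.

The oracle Tweedie estimate is $\tilde m_X=\mathbf s^\top(\theta+\Sigma_\gamma v_0(\theta))$. Replacing $v_0$ by an estimate $\hat v$ gives a curve $\hat m_X$ with

$$\int(\hat m_X-\tilde m_X)^2\,dt=\|\hat v(\theta)-v_0(\theta)\|_{\tilde\Sigma}^2,\qquad \tilde\Sigma=\Sigma_\gamma\Big(\int \mathbf s\,\mathbf s^\top dt\Big)\Sigma_\gamma, \tag{1}$$

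where $\|x\|_S^2=x^\top Sx$.

**Condition 1.** *For some invertible $W_0$, the vector $z=W_0\theta=(Z_1,\dots,Z_K)^\top$ has independent coordinates with mean zero and variance one.*

Because of the Gaussian noise, the density $p_k$ of $Z_k$ is positive and smooth, and $u_{0k}=p_k'/p_k$ satisfies $\mathbb Eu_{0k}(Z_k)^2<\infty$. The proofs use no other feature of the noise. Writing $u_0(z)=(u_{01}(z_1),\dots,u_{0K}(z_K))^\top$, we have $v_0(\theta)=W_0^\top u_0(W_0\theta)$.

### 2.2 Estimation via Risk Minimization

Fix an integer $m\ge2$ and numbers $b,B>0$, and define

$$\mathcal F=\Big\{u:\ u=0\text{ off }[-b,b],\ u^{(m)}\text{ exists on }\mathbb R,\ \int|u^{(m)}|^2\le B\Big\},\qquad \mathcal W=\{U\Sigma_\theta^{-1/2}:U\in SO(K)\}.$$

After changing the sign of $Z_1$ if necessary, $W_0\in\mathcal W$. The FEmBa score estimate is $\hat v(\theta)=\hat W^\top\hat u(\hat W\theta)$, where $(\hat W,\hat u)$ minimizes

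$$\hat F(W,u)=\frac1n\sum_{i=1}^n\Big\{\|W^\top u(W\theta_i)\|_{\tilde\Sigma}^2+2\sum_{k=1}^K\|W_{k\cdot}\|_{\tilde\Sigma}^2\,u_k'(W_{k\cdot}^\top\theta_i)\Big\}$$

over $W\in\mathcal W$ and $u_1,\dots,u_K\in\mathcal F$. Here $u$ acts coordinatewise and $W_{k\cdot}$ is the $k$-th row of $W$. We bound the larger of the out-of-sample and in-sample errors,

$$\mathcal R=\max\Big\{\mathbb E_\theta\|\hat v(\theta)-v_0(\theta)\|_{\tilde\Sigma}^2,\ \ \frac1n\sum_{i=1}^n\|\hat v(\theta_i)-v_0(\theta_i)\|_{\tilde\Sigma}^2\Big\}.$$

By (1), these are also the errors of the estimated curves relative to the oracle.

## 3 Finite sample properties of the FEmBa Estimator

We write $x\lesssim y$ if $x\le C_my$, where $C_m$ depends only on $m$ and may change between occurrences. Put

$$Q=[-b/2,b/2]^K,\qquad \tau=\max_k\mathbb P(|Z_k|>b/2),\qquad L=b^mB^{1/2}.$$

Let $C_*$ and $c_*$ be the largest and smallest singular values of $\Sigma_\theta^{-1/2}\tilde\Sigma^{1/2}$.

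### 3.1 Assumptions

The assumptions of DFJX involve a constant $c_m$ that bounds the derivatives of a cutoff function. Fix a smooth $\chi$ equal to $1$ on $[-1/2,1/2]$ and to $0$ off $[-1,1]$, and take $c_m\ge\max_{0\le j\le m}\|\chi^{(j)}\|_\infty$.

**Condition 2** (DFJX).

- **A1** For all $k$, we have $\max_{1\le j\le m}|u_{0k}^{(j)}(0)|\le 2^{-m-1}B^{1/2}$ and $\int_{-b}^b|u_{0k}^{(m)}|^2\le 4^{-m-1}c_m^{-2}B$.
- **A2** For some $\delta_0\ge1/2$, both $R_0=\{\mathbb E\|v_0(\theta)\|_{\tilde\Sigma}^{2+2\delta_0}\}^{1/(2+2\delta_0)}$ and $R_1=\max_k\{\mathbb E|u_{0k}'(Z_k)|^{1+\delta_0}\}^{1/(1+\delta_0)}$ are finite.
- **A3** For some $\alpha,\sigma,\tilde C>0$, we have $\mathbb P(|Z_k|\ge t)\le\tilde Ce^{-(t/\sigma)^\alpha}$ for all $k$ and $t>0$. Put $c_1=\max_k\mathbb EZ_k^4$.
- **A4** $M=\max_k\|p_k\|_\infty$ is finite.
- **A5** $0<c_*\le C_*<\infty$.

DFJX measure non-Gaussianity by

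$$\kappa=\inf\big\{\mathbb E\|(Ju_0)(z)Hz-Hu_0(z)\|_2^2:\ H^\top=-H,\ \|H\|_F=1\big\},$$

where $Ju_0$ is the Jacobian. We need $\kappa$ only to state their bound.

The purpose of A1 is to make a truncation of the true score feasible. Our basic estimate assumes just that.

**Condition 3.** *We have $b\ge1$ and $L\ge1$, and each $u_{0k}$ agrees on $[-b/2,b/2]$ with some $\tilde u_{0k}\in\mathcal F$.*

### 3.2 Main Result

**Theorem 1.** *Assume Conditions 1 and 3, with $m\ge2$ and $n\ge\max(3,K,b)$. Put $\delta=(K/n)^{1/(2m+3)}$ and $T=\mathbb E[\|v_0(\theta)\|_{\tilde\Sigma}^2\mathbb 1_{z\notin Q}]$. With probability at least $1-2/n-nK\tau$,*

$$\mathcal R\lesssim T+C_*^2\,b^{2m}B\,\big(K\delta^{2m}+K^2\delta^{2m+1}\log n\big).$$

The main theorem of DFJX and its in-sample counterpart follow by comparing constants.

**Theorem 2** (DFJX, Theorems 2 and 3). *Assume Conditions 1 and 2, with $m\ge3$ and $b=2\sigma(3\log n)^{1/\alpha}$. As the formulas presuppose, let $K\ge2$ and $0<\kappa<\infty$. There is $\xi>0$, depending only on $u_0$, $m$ and $\min(C_*,1)$, with the following property. If $n^{3/(2m+3)}\ge KR_0^2R_1\tilde C$ and*

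$$\frac{n^{\frac{m-1}{2m-1}}}{\log n}\ge\frac{C_*^6}{c_*}\,b^{8m}B^2K^2(\log K)\Big(\frac{K^2c_1}{\kappa^2}\vee\frac1{\xi\kappa c_*^2}\Big), \tag{2}$$

*then, with probability at least $1-3\tilde C/n$,*

$$\mathcal R\le\Big(\frac{K^{3+\frac1m}\log^2K}{n}\Big)^{\frac{2m}{2m+3}}\frac{C_*^8}{c_*^4\kappa^2}\,M^2\,2^{6m}b^{6m^2}B^{2m+4}. \tag{3}$$

Thus the universal constants of DFJX can be taken to be $C=1$ and $C'=3$. Their further hypothesis $n^{1/(2m+3)}\ge C\log n$ is not needed.

**Remark 1.** Theorem 1 does not involve $\kappa$, $\xi$ or $c_*$, so it also holds when $W_0$ is not identifiable. Identifiability remains necessary for recovering $W_0$ itself (DFJX, Corollary 1), a separate result that we do not revisit.

**Remark 2.** DFJX treat $m$ and $C_*$ as fixed and mention only the dependence of $\xi$ on $u_0$. The other two dependences cannot be removed under their listed hypotheses.

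For $C_*$, multiply all curves by $a<1$. With $\xi$ fixed, the hypotheses still hold. The error is multiplied by $a^2$, but the right side of (3) by $a^4$. Letting $a\to0$ would force the error to be zero. This is impossible, since $\hat v$ vanishes on an open set and the analytic function $v_0$ does not.

For $m$, take $K=2$ and $p_k(t)\propto e^{-ct^4}$ with unit variance. This law is not a Gaussian convolution, but it satisfies Conditions 1 and 2 with $\alpha=4$ and, for $m\ge4$, with $B$ a fixed multiple of $4^m$. Let $n=\lceil e^{m^3}\rceil$ and $m\to\infty$, so that $b$ is of order $m^{3/4}$. For any fixed $\xi$ and $C$, all the sample size conditions eventually hold, and the right side of (3) tends to zero. Yet every $u\in\mathcal F$ has $|u|\le b^mB^{1/2}/(m-1)!\to0$, so the error does not tend to zero.

#### 3.2.1 Proof sketch

In the coordinates $z$, the criterion is an average of $\|f\|_A^2+2\operatorname{div}(Af)$, where $f$ is the candidate score and $A$ is a fixed matrix. Suppose $f$ is at distance $r$ from the truth, and ignore factors of $K$ and $L$.

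Interpolation on intervals of length $\delta$ bounds the standard deviation of the excess loss by $r/\delta+\delta^{m-1}$. At accuracy $\delta^{m-1}$, the class of losses has entropy of order $1/\delta$. Chaining then gives

$$r^2\lesssim(r/\delta+\delta^{m-1})(n\delta)^{-1/2}$$

at the minimizer. Hence $r^2\lesssim\delta^{2m}+1/(n\delta^3)$, and balancing the two terms gives the rate.

## References

Agmon, S. (1965). *Lectures on Elliptic Boundary Value Problems*. Van Nostrand.

Birman, M. Š. and M. Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik 2*(3), 295–317.

Bonis, T., T. M. Pham Ngoc, and V. C. Tran (2026). Optimal score function estimation via derivative constraints. arXiv:2606.19084.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics 37*, 271–288.

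Derenski, J., Y. Fan, G. James, and M. Xu (2022). An empirical Bayes shrinkage method for functional data. Manuscript dated October 5, 2022.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association 106*(496), 1602–1614.

Ghosh, S., N. Ignatiadis, F. Koehler, and A. Lee (2025). Stein's unbiased risk estimate and Hyvärinen's score matching. arXiv:2502.20123.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research 6*, 695–709.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability 1*, 157–163.

Yakovlev, K., A. Markovich, and N. Puchkin (2025). Implicit score matching meets denoising score matching: improved rates of convergence and log-density Hessian estimation. arXiv:2512.24378.

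---

# Supplementary material

## S1 Proofs of Results in Section 3

**Notation.** $P$ denotes expectation over $z$, and $P_n$ the average over the points $W_0\theta_1,\dots,W_0\theta_n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L_2}$ refers to Lebesgue measure. An $\epsilon$-net of a class of functions is a subset that approximates every member within $\epsilon$ in the supremum norm.

Theorem 1 rests on Lemmas 1–3, and Theorem 2 also uses Lemma 4. The four lemmas are proved independently of each other in Sections S1.4 and S1.5.

### S1.1 Variable transformation

Let $A=C_*^{-2}W_0\tilde\Sigma W_0^\top$. Then $0\preceq A\preceq I$, so $\|Ax\|\le\|x\|_A\le\|x\|$. With $V=WW_0^{-1}$ we have $W^\top u(W\theta)=W_0^\top f(z)$, where $f$ ranges over

$$\mathcal H=\{z\mapsto V^\top u(Vz):\ V\in SO(K),\ u_1,\dots,u_K\in\mathcal F\}.$$

The out-of-sample error of $f$ is $C_*^2R(f)$, where $R(f)=P\|f-u_0\|_A^2$. The criterion is $\hat F=C_*^2P_n\ell_f$, where

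$$\ell_f=\|f\|_A^2+2\operatorname{div}(Af),\qquad \operatorname{div}(Af)(z)=\sum_k\|V_{k\cdot}\|_A^2\,u_k'(V_{k\cdot}^\top z).$$

Let $\hat f\in\mathcal H$ correspond to $(\hat W,\hat u)$.

Assume Condition 3. For $u\in\mathcal F$, integration from the nearer endpoint of $[-b,b]$ and the Cauchy–Schwarz inequality give

$$\|u^{(j)}\|_\infty\le b^{m-j-1/2}B^{1/2}\le Lb^{-j}\qquad(0\le j<m). \tag{S1}$$

Hence $\|f\|\le\sqrt KL$ and $|\ell_f|\le3KL^2$ for all $f\in\mathcal H$. Since $f$ and its first derivatives are bounded and each $p_k'$ is integrable, integration by parts gives $P\operatorname{div}(Af)=-P(u_0^\top Af)$. Therefore

$$P\ell_f=R(f)-P\|u_0\|_A^2. \tag{S2}$$

Let $f_0\in\mathcal H$ be given by $V=I$ and $u_k=\tilde u_{0k}$, so that $f_0=u_0$ on $Q$. For $f\in\mathcal H$ define

$$r_f^2=P\|f-f_0\|_A^2,\qquad g_f=(\ell_f-\ell_{f_0})\mathbb 1_Q,\qquad g_f^\sharp=\|f-f_0\|_A^2\mathbb 1_Q.$$

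Let $\mathcal G$ consist of all the functions $g_f$ and $g_f^\sharp$. They are bounded in absolute value by $6KL^2$.

### S1.2 Proof of Theorem 1

We may assume $nK\tau\le1$, since otherwise there is nothing to prove. Then $P(Q^c)\le K\tau\le1/n\le\delta^{2m}$.

Put $\epsilon=14KL^2\delta^{m-1}$. Apply Lemma 2 with $\eta=2^{-j}\delta^{m-1}$, recalling that $K$, $b$ and $1/\delta$ are at most $n$. For every $j\ge0$, it gives a $2^{-j}\epsilon$-net of $\mathcal G$ with at most $\exp(2^jD)$ elements, where

$$D=C_m(K/\delta+K^2\log n)\ge\log n.$$

By Lemma 3, both $g=g_f$ and $g=g_f^\sharp$ satisfy $(Pg^2)^{1/2}\lesssim\sqrt KL\,r_f/\delta+\epsilon$. Lemma 1 now shows that, with probability at least $1-2/n$, for every $f\in\mathcal H$ and both choices of $g$,

$$|(P_n-P)g|\le C_m\Big\{\big(\sqrt KL\,r_f+KL^2\delta^m\big)\sqrt{\frac D{n\delta^2}}+\frac{KL^2D}n\Big\}\le\frac{r_f^2}4+C_m\Delta. \tag{S3}$$

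The second step is the arithmetic–geometric mean inequality, with

$$\Delta=KL^2\Big(\delta^{2m}+\frac D{n\delta^2}\Big)\lesssim L^2\big(K\delta^{2m}+K^2\delta^{2m+1}\log n\big).$$

The last bound uses $K/n=\delta^{2m+3}$.

Outside a further event of probability at most $nK\tau$, all sample points lie in $Q$. Then $P_ng_{\hat f}\le0$, because $\hat f$ minimizes $P_n\ell_f$. By (S2) and (S3),

$$R(\hat f)-R(f_0)\le Pg_{\hat f}+6KL^2P(Q^c)\le\tfrac14r_{\hat f}^2+C_m\Delta.$$

Since $r_{\hat f}^2\le2R(\hat f)+2R(f_0)$, both $R(\hat f)$ and $r_{\hat f}^2$ are $\lesssim R(f_0)+\Delta$. On the same event, (S3) also gives

$$P_n\|\hat f-u_0\|_A^2=P_ng_{\hat f}^\sharp\le\tfrac54r_{\hat f}^2+C_m\Delta.$$

Finally, $f_0=u_0$ on $Q$, so

$$R(f_0)\le2T/C_*^2+2KL^2P(Q^c)\le2T/C_*^2+2\Delta.$$

Multiplying by $C_*^2$ gives $\mathcal R\lesssim T+C_*^2\Delta$. ∎

### S1.3 Proof of Theorem 2

Letting $t\downarrow0$ in A3 shows that $\tilde C\ge1$. We may assume $n>3\tilde C$. The choice of $b$ then gives $\tau\le\tilde Cn^{-3}\le n^{-2}<1/4$. By Lemma 4, $B\gtrsim1$ and $M\ge3/16$. Put $\lambda=\min(C_*,1)$. Since $c_1\ge1$, condition (2) implies

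$$n^{1/2}\gtrsim b^{8m}\Big(\frac{\lambda^5K^4}{\kappa^2}\vee\frac{\lambda^3}{\xi\kappa}\Big). \tag{S4}$$

**Choice of $\xi$.** Let $b_0$ be a threshold, depending only on $m$, $\kappa$ and $\lambda$, that is large enough for the steps below. If $b<b_0$, then $n^{-2}\ge\mathbb P(|Z_1|>b_0/2)>0$, which bounds $n$ from above. Also $b$ exceeds the median of $|Z_1|$, because $\tau<1/4$. These two facts contradict (S4) when $\xi$ is small enough in terms of $u_0$, $m$ and $\lambda$. Fix such a $\xi$, so that $b\ge b_0$.

For $b_0$ large, Lemma 4 gives Condition 3, and (S4) gives $n\ge\max(b,K^8)$. Theorem 1 therefore applies, with failure probability at most $2/n+K\tilde C/n^2\le3\tilde C/n$.

**Comparing the bounds.** Put $t_n=(K^{3+1/m}/n)^{2m/(2m+3)}$. Then $K\delta^{2m}\le t_n$. Since $K^8\le n$, also

$$K^2\delta^{2m+1}\log n=t_n\,(K^5/n)^{1/(2m+3)}\log n\lesssim t_n.$$

Integration by parts and the Cauchy–Schwarz inequality give

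$$R_1\ge-\mathbb Eu_{01}'(Z_1)=\mathbb Eu_{01}(Z_1)^2\ge\{\mathbb EZ_1u_{01}(Z_1)\}^2=1.$$

By Hölder's inequality, A2 and the first hypothesis on $n$,

$$T\le R_0^2(K\tau)^{1/3}\le KR_0^2\tilde C/n\le n^{-2m/(2m+3)}\le t_n.$$

Theorem 1 thus yields

$$\mathcal R\lesssim(1+C_*^2L^2)\,t_n\le2\lambda^{-4}C_*^4\,b^{2m}B\,t_n.$$

The right side of (3) is $\gtrsim\kappa^{-2}C_*^4\,b^{6m^2}B\,t_n$. The ratio of $\mathcal R$ to that side is therefore at most $C_m\kappa^2\lambda^{-4}b^{2m-6m^2}$, which is at most $1$ for $b_0$ large. ∎

### S1.4 Empirical process results

The first lemma is a standard chaining argument (see Boucheron et al., 2013, Chapters 2 and 13). Keeping each function's own variance at the coarsest level makes peeling unnecessary.

**Lemma 1.** *Let $\mathcal G$ be any class of measurable functions bounded in absolute value by $G$. Let $\epsilon>0$ and $D\ge1$. Suppose that for every integer $j\ge0$ the class has a $2^{-j}\epsilon$-net with at most $\exp(2^jD)$ elements. Then, with probability at least $1-2e^{-D}$, every $g\in\mathcal G$ satisfies*

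$$|(P_n-P)g|\le C\Big\{\big((Pg^2)^{1/2}+\epsilon\big)\sqrt{D/n}+GD/n\Big\},$$

*where $C$ is universal.*

*Proof.* Let $\pi_jg$ be a nearest point to $g$ in the $j$-th net.

For a fixed $h$ with $|h|\le G$, Bernstein's inequality gives $|(P_n-P)h|\le\sqrt{2xPh^2/n}+2Gx/n$ except with probability $2e^{-x}$. With $x=3D$, this holds for all $h=\pi_0g$ except with probability $e^{-D}$. Moreover, $\{P(\pi_0g)^2\}^{1/2}\le(Pg^2)^{1/2}+\epsilon$.

For $j\ge1$ there are at most $\exp(2^{j+1}D)$ differences $h=\pi_jg-\pi_{j-1}g$, and each is bounded by $3\cdot2^{-j}\epsilon$. Hoeffding's inequality gives $|(P_n-P)h|\le\|h\|_\infty\sqrt{2x/n}$ except with probability $2e^{-x}$. With $x=2^{j+2}D$, all these differences satisfy

$$|(P_n-P)h|\le9\cdot2^{-j/2}\epsilon\sqrt{D/n}$$

except with probability $\exp(-2^jD)$.

Add these bounds along the uniformly convergent series $g=\pi_0g+\sum_{j\ge1}(\pi_jg-\pi_{j-1}g)$. The total failure probability is at most $\sum_{j\ge0}\exp(-2^jD)\le2e^{-D}$. ∎

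The next two lemmas assume Conditions 1 and 3 and concern the class $\mathcal G$ of Section S1.1.

#### S1.4.1 Entropy bound

We use the following result of Birman and Solomjak (1967, Theorem 5.2). For an integer $\nu\ge1$ and $0<\eta\le1$, the functions $\psi$ on $[-1,1]$ with $\|\psi\|_\infty\le1$ and $\|\psi^{(\nu)}\|_{L_2}\le1$ can be covered by $\exp(C_\nu\eta^{-1/\nu})$ balls of radius $\eta$ in the supremum norm.

**Lemma 2.** *For $0<\eta\le1$, the class $\mathcal G$ has a $14KL^2\eta$-net whose log cardinality is $\lesssim K\eta^{-1/(m-1)}+K^2\log(3Kb/\eta)$.*

*Proof.* By (S1), the result just quoted applies with $\nu=m-1$ to the functions $\psi(x)=b\,u'(bx)/L$, $u\in\mathcal F$. Use radius $\eta/2$ and keep one such function from each ball that contains one. This gives a subset of $\mathcal F$, of log cardinality $\lesssim\eta^{-1/(m-1)}$, in which every $u\in\mathcal F$ has an approximation $\bar u$ with

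$$\|u'-\bar u'\|_\infty\le L\eta/b,\qquad\text{and hence}\qquad\|u-\bar u\|_\infty\le L\eta.$$

By comparing volumes in $\mathbb R^{K\times K}$, there are at most $(3Kb/\eta^2)^{K^2}$ matrices $\bar V\in SO(K)$ such that every $V\in SO(K)$ has $\|V-\bar V\|\le\eta^2/(Kb)$ for one of them.

Given $f\in\mathcal H$, form $\bar f$ from these approximations, and let $z\in Q$. Then $\|Vz-\bar Vz\|\le\eta^2$. Over a distance $\eta^2$, both $u_k$ and $u_k'$ change by at most $L\eta$. This follows from (S1), or from Cauchy–Schwarz for $u_k'$ when $m=2$. Thus

$$|u_k^{(i)}(V_{k\cdot}^\top z)-\bar u_k^{(i)}(\bar V_{k\cdot}^\top z)|\le2L\eta\qquad(i=0,1).$$

It follows that $\|f-\bar f\|\le3\sqrt KL\eta$ and $|\operatorname{div}(Af)-\operatorname{div}(A\bar f)|\le4KL\eta$ on $Q$. Therefore $|g_f-g_{\bar f}|\le14KL^2\eta$ and $|g_f^\sharp-g_{\bar f}^\sharp|\le12KL^2\eta$. ∎

#### S1.4.2 Variance bound

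This is the step that replaces the identifiability analysis. We use the classical inequality, valid on any bounded interval $I$,

$$\int_I|\phi'|^2\lesssim|I|^{-2}\int_I\phi^2+|I|^{2m-2}\int_I|\phi^{(m)}|^2. \tag{S5}$$

To prove it, rescale to $I=[0,1]$ and let $q$ be the Taylor polynomial of $\phi$ at $0$ of degree $m-1$. Both $|\phi-q|$ and $|\phi'-q'|$ are at most $\|\phi^{(m)}\|_{L_2}$. Also $\|q'\|_{L_2}\lesssim\|q\|_{L_2}$, because these polynomials form a finite-dimensional space. The triangle inequality gives (S5).

**Lemma 3.** *For every $f\in\mathcal H$, every $0<\delta\le1$, and $g\in\{g_f,g_f^\sharp\}$,*

$$Pg^2\lesssim KL^2\big(\delta^{-2}r_f^2+K\delta^{2m-2}+K\tau\big).$$

*Proof.* Both $\|f-f_0\|_A^2$ and $\big|\|f\|_A^2-\|f_0\|_A^2\big|$ are at most $2\sqrt KL\|f-f_0\|_A$. Their second moments are thus at most $4KL^2r_f^2$.

It remains to treat the divergence of $h=A(f-f_0)$. We have $(\operatorname{div}h)^2\le K\sum_j(\partial_jh_j)^2$ and $\sum_jPh_j^2\le r_f^2$. It therefore suffices to show, for each $j$, that

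$$P(\partial_jh_j)^2\lesssim L^2\big(\delta^{-2}Ph_j^2+\delta^{2m-2}+\tau\big). \tag{S6}$$

**Restriction to a line.** Fix all coordinates except $z_j=t$, and write $\phi(t)=h_j(z)$. For some numbers $a_k$ that do not depend on $t$,

$$(Af)_j=\sum_k(VA)_{kj}\,u_k(V_{kj}t+a_k),\qquad\text{and}\qquad\sum_k|(VA)_{kj}|\,|V_{kj}|\le\|VAe_j\|\,\|Ve_j\|\le1.$$

The function $t\mapsto u_k(V_{kj}t+a_k)$ has first derivative bounded by $|V_{kj}|L$. Its $m$-th derivative has $L_2(\mathbb R)$ norm at most $|V_{kj}|^{m-1/2}B^{1/2}\le|V_{kj}|L$. The same applies to $f_0$. Hence, whatever the rotation $V$,

$$\|\phi'\|_\infty\le2L,\qquad\|\phi^{(m)}\|_{L_2(\mathbb R)}\le2L. \tag{S7}$$

**Interpolation on short intervals.** On $[-b/2,b/2]$ we have $|(\log p_j)'|=|\tilde u_{0j}|\le L$. So $p_j$ varies by at most a factor $e$ on any subinterval of length at most $1/L$. Since $p_j$ integrates to one and $1/L\le b$, this also shows that $p_j\le eL$ on $[-b/2,b/2]$.

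Cut $[-b/2,b/2]$ into $\lceil bL/\delta\rceil$ equal intervals $I$, so that $\delta/(2L)\le|I|\le\delta/L$. Multiply (S5) by $\max_Ip_j$, which is at most both $e\min_Ip_j$ and $eL$. This gives

$$\int_I|\phi'|^2p_j\lesssim L^2\delta^{-2}\int_I\phi^2p_j+\delta^{2m-2}\int_I|\phi^{(m)}|^2.$$

Sum over $I$ and use (S7). The region $|t|>b/2$ adds at most $4L^2\tau$, so

$$\int_{\mathbb R}|\phi'|^2p_j\lesssim L^2\Big(\delta^{-2}\int_{\mathbb R}\phi^2p_j+\delta^{2m-2}+\tau\Big).$$

The other coordinates are independent of $Z_j$, and averaging over them gives (S6). ∎

### S1.5 Smooth extension of the true score

**Lemma 4.** *Assume Condition 1, A1 and $\tau\le1/4$. Then $M\ge3/16$ and $B\gtrsim1$. Moreover, Condition 3 holds once $b$ exceeds a constant depending only on $m$.*

*Proof.* Fix $k$, and write $u=u_{0k}$ and $\beta=\min(b,4)$. By the hypothesis or by Chebyshev's inequality, $\mathbb P(|Z_k|>\beta/2)\le1/4$. So $p_k\ge3/(4\beta)$ at some point of $[-\beta/2,\beta/2]$, which gives $M\ge3/16$. Likewise, $p_k\le1/(2\beta)$ at some point of each of $[-\beta,-\beta/2]$ and $[\beta/2,\beta]$. Consequently $u=(\log p_k)'$ has a zero in $[-\beta,\beta]$, and $\int_{-\beta}^\beta|u|\ge\log(3/2)$.

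Taylor's formula and A1 give $|u'|\lesssim B^{1/2}$ on $[-\beta,\beta]$. Since $u$ has a zero there, also $|u|\lesssim B^{1/2}$ on that interval. This proves both $B\gtrsim1$ and $|u(0)|\lesssim B^{1/2}$.

Now let $b\ge1$ and $\chi_b(t)=\chi(t/b)$, and set $\tilde u_{0k}=u\chi_b$. This function is smooth, agrees with $u$ on $[-b/2,b/2]$, and vanishes off $[-b,b]$. Write $u=q+w$, where $q$ is the Taylor polynomial at $0$ of degree $m-1$. In the rest of the proof, norms are taken on $[-b,b]$.

Repeated integration from $0$ gives $\|w^{(m-j)}\|_{L_2}\le b^j\|u^{(m)}\|_{L_2}$ for $0\le j\le m$. Also $|\chi_b^{(j)}|\le c_mb^{-j}$. By the Leibniz rule and A1,

$$\|(w\chi_b)^{(m)}\|_{L_2}\le2^mc_m\|u^{(m)}\|_{L_2}\le B^{1/2}/2.$$

The coefficients of $q$ are $\lesssim B^{1/2}$ in absolute value. By scaling, $\|(t^i\chi_b)^{(m)}\|_{L_2}\lesssim b^{i-m+1/2}\le b^{-1/2}$ for $0\le i<m$. Hence

$$\|\tilde u_{0k}^{(m)}\|_{L_2}\le B^{1/2}\big(\tfrac12+C_mb^{-1/2}\big).$$

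For $b$ large in terms of $m$, this shows that $\tilde u_{0k}\in\mathcal F$, and $B\gtrsim1$ shows that $L\ge1$. ∎
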